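# A SHORT PROOF OF THE ASYMPTOTIC DOMINANCE OF SHRINKAGE R-ESTIMATORS OF LOCATION

Claude

*Autonomous unpublished manuscript*

**Summary.** For a diagonally symmetric distribution in $p\ge3$ dimensions, Sen and Saleh proposed a truncated James–Stein version of the R-estimator of location. With a shrinkage constant in $(0,2(p-2))$ and a small truncation level, it has smaller limiting quadratic risk than the R-estimator under local alternatives, and the same limiting risk at every fixed nonzero location. A short self-contained proof is given. It assumes monotone scores with a moment of order above two, continuous marginal densities with a matching tail bound, a finite moment of some positive order, and a nonsingular asymptotic covariance matrix. These conditions are implied by the original ones. The proof also gives an explicit truncation level that serves for all local alternatives at once.

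*AMS Subject Classification:* 62C15, 62G05, 62G20.

*Key Words & Phrases:* Asymptotic risk, James–Stein rule, local alternatives, sign counts, signed rank statistics, uniform integrability.

## 1. Introduction.

When $p\ge3$, the sample mean of a $p$-variate normal law can be improved under quadratic loss, as Stein (1956) discovered and James and Stein (1961) made explicit. Berger (1976) treated an arbitrary loss matrix. Sen and Saleh (Mimeo Series No. 1437, cited here as SS; journal version 1985) carried this phenomenon over to rank estimators. This note proves their theorem by a shorter route.

Let $X_i=(X_{i1},\dots,X_{ip})'$, $1\le i\le n$, be i.i.d. with distribution function $F(x-\theta)$, where $F$ is continuous and diagonally symmetric about $0$. Fix a positive definite (p.d.) matrix $Q$ and write $\|x\|^2=x'Qx$. The risk of an estimator $\delta_n$ is

$$\rho_n(\delta,\theta)=nE\|\delta_n-\theta\|^2. \tag{1.1}$$

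The theorem concerns the limit of this expectation, so convergence in law is not enough. SS import moment bounds and a representation in $k$th mean from Sen (1980), a large deviation estimate from Sen (1970), and the asymptotic linearity of rank statistics. They then expand the loss, estimate the truncation errors by noncentral chi square series, and appeal to Sclove, Morris and Radhakrishnan (1972). Later general treatments, such as Hansen (2016) and Paindaveine, Rasoafaraniaina and Verdebout (2019), work with a trimmed loss or with the risk of the limit law, and so do not give convergence of (1.1).

None of these results is used here. We write the signed rank statistic as an integral of sign counts. Two elementary estimates for one sign count then give linearity, large deviations and moments together. The loss is passed to the limit in one piece, and a reflection shows that the truncation can only help.

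Several ingredients are borrowed. Splitting monotone scores into steps is a device of Hájek (1968), and the use of empirical processes for rank statistics goes back at least to Pyke and Shorack (1968). The sign counts are the statistics of Noether (1973); see also Howard and Pimentel (2019). Lemma 1 is essentially in Hájek and Šidák (1967). Linearity is due to Jurečková (1969) and van Eeden (1972), and moment convergence to Sen (1980). The normal calculation combines the integration by parts of Stein (1981) with the positive-part argument of Baranchik (1964); see also Berger and Bock (1976).

Section 2 defines the estimators, Section 3 states the theorem, and Section 4 proves it. Section 5 contains some remarks.

## 2. The estimators.

Let $F_j$ be the $j$th marginal of $F$. Let $\phi_j$ be a score function on $(0,1)$ with $\phi_j(1-u)=-\phi_j(u)$, and put $\phi_j^+(u)=\phi_j((1+u)/2)$. The following conditions are assumed for each $j$.

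- **(A)** $\phi_j$ is nondecreasing, and $\int_0^1|\phi_j|^r<\infty$ for some $r>2$.
- **(B)** $F_j$ has a continuous density $f_j\le K(1-F_j)^\gamma$, where $1/r<\gamma\le1$.
- **(C)** $\int|x|^b\,dF_j(x)<\infty$ for some $b>0$.

The density $f_j$ is even, tends to $0$ at infinity, and vanishes on each interval where $F_j$ is constant. Hence $f_j=q_j(F_j)$ for a continuous function $q_j$ on $[0,1]$, with $q_j(u)=q_j(1-u)\le Ku^\gamma$. Put $Y_{ij}=\phi_j(F_j(X_{ij}-\theta_j))$, $Y_i=(Y_{i1},\dots,Y_{ip})'$, and

$$\nu=EY_1Y_1',\qquad \xi_j=\int_0^1q_j\,d\phi_j,\qquad \xi=\mathrm{Diag}(\xi_1,\dots,\xi_p),\qquad \Gamma=\xi^{-1}\nu\xi^{-1}. \tag{2.1}$$

When $f_j$ is absolutely continuous, integration by parts gives $\xi_j=-\int\phi_jq_j'$, which is the definition in SS. The boundary terms vanish because $\phi_j(u)q_j(u)=O((1-u)^{\gamma-1/r})$ as $u\to1$. As in SS, $\Gamma$ must exist and be invertible, so we assume:

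- **(D)** Every $\xi_j$ is positive and $\nu$ is p.d.

These conditions cover those of SS. They assume (C), monotone scores with $|\phi_j(u)|\le K[u(1-u)]^{-\delta}$ for some $\delta<1/4$, similar bounds on two derivatives, and $f_j\le K[F_j(1-F_j)]^{\delta+\eta}$ for some $\eta>0$. Then (A) and (B) hold with $\gamma=\min(1,\delta+\eta)$ and $\delta<1/r<\min(\gamma,1/2)$.

The scores are $a_{nj}(k)=\phi_j(k/(n+1))$ or $E\phi_j(U_{nk})$, where $U_{nk}$ is the $k$th of $n$ uniform order statistics. The scores $a^+_{nj}(k)$ are formed in the same way from $\phi_j^+$. Let $R_{ij}$ and $R^+_{ij}(t)$ be the ranks of $X_{ij}$ and $|X_{ij}-t|$ within the $j$th coordinate, and set

$$A_{ij}(t)=\operatorname{sgn}(X_{ij}-t)\,a^+_{nj}(R^+_{ij}(t)),\qquad T_{nj}(t)=n^{-1}\sum_iA_{ij}(t). \tag{2.2}$$

At the finitely many $t$ that produce ties or zeros, $T_{nj}$ may take any value between its one-sided limits. It is nonincreasing in $t$, as will be seen in Section 4. The R-estimator $\hat\theta_n$ has coordinates

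$$\hat\theta_{nj}=\tfrac12\big[\sup\{t:T_{nj}(t)>0\}+\inf\{t:T_{nj}(t)<0\}\big]. \tag{2.3}$$

With $A_i=(A_{i1}(0),\dots,A_{ip}(0))'$, the statistic for testing $\theta=0$ is

$$L_n=nT_n'(M_n^*)^-T_n,\qquad T_n=n^{-1}\sum_iA_i,\qquad M_n^*=n^{-1}\sum_iA_iA_i'. \tag{2.4}$$

The preliminary test estimator $\hat\theta_n^{PT}$ equals $0$ if the level $\alpha$ test based on $L_n$ accepts, and $\hat\theta_n$ otherwise. The test refers $L_n$ either to the chi square law or to its conditional law under sign changes of the $X_i$. Both laws have mean at most $p$, so by Markov's inequality acceptance implies $L_n\le p/\alpha$.

To estimate $\Gamma$, fix $\tau>0$ and put $\hat\Gamma_n=\hat\xi_n^{-1}M_n\hat\xi_n^{-1}$. Here $M_n$ has entries $n^{-1}\sum_ia_{nj}(R_{ij})a_{nl}(R_{il})$, and $\hat\xi_n$ is diagonal with entries

$$\hat\xi_{nj}=\frac{\sqrt n}{2\tau}\Big\{T_{nj}\big(\hat\theta_{nj}-\tau/\sqrt n\big)-T_{nj}\big(\hat\theta_{nj}+\tau/\sqrt n\big)\Big\}. \tag{2.5}$$

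Let $d_n$ be the smallest characteristic root of $Q\hat\Gamma_n$, and let $B_n=d_nQ^{-1}\hat\Gamma_n^{-1}$. If $\hat\Gamma_n$ is undefined or singular, put $B_n=0$. For constants $c,\varepsilon>0$, the shrinkage estimator of SS is

$$\hat\theta_n^S=I(L_n\ge\varepsilon)\,\big(\hat\theta_n-cL_n^{-1}B_n\hat\theta_n\big). \tag{2.6}$$

## 3. Preliminaries on asymptotic risk.

Risks are compared at a fixed $\theta$, and along the local alternatives $\theta=\lambda/\sqrt n$ with $\lambda$ fixed. An estimator is *asymptotically inadmissible for local alternatives* if another has a limiting risk that is no larger for every $\lambda$ and smaller for some $\lambda$. Let $g_1\ge\dots\ge g_p>0$ be the characteristic roots of $Q\Gamma$.

**Theorem.** *Assume (A)–(D). The risk of $\hat\theta_n$ does not depend on $\theta$ and tends to $\mathrm{Tr}(Q\Gamma)$. Moreover:*

*(i) Let $c,\varepsilon>0$ and $0<\alpha<1$. For each fixed $\theta\ne0$, both $nE\|\hat\theta_n^S-\hat\theta_n\|^2$ and $nE\|\hat\theta_n^{PT}-\hat\theta_n\|^2$ are $O(1/n)$. Hence the three estimators have the same limiting risk.*

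*(ii) Let $p\ge3$, $0<c<2(p-2)$ and $0<\varepsilon\le c\,g_p/g_1$. For every $\lambda$, the following limit exists and satisfies*

$$\lim_{n\to\infty}\rho_n(\hat\theta^S,\lambda/\sqrt n)\le \mathrm{Tr}(Q\Gamma)-\frac{c\,\{2(p-2)-c\}\,g_p}{p+\lambda'\Gamma^{-1}\lambda}. \tag{3.1}$$

*Hence $\hat\theta_n$ is asymptotically inadmissible for local alternatives.*

Part (i) is what SS establish under the name of asymptotic admissibility for fixed alternatives. The origin must be excluded, as (3.1) with $\lambda=0$ shows. Part (ii) contains their inequality (4.41), which is stated in the limit $\varepsilon\downarrow0$. Here one positive $\varepsilon$ serves for all $\lambda$.

Besides the classical limit theorems, we need three standard facts. For a sample from a continuous law on the line, let $\mu_n$ be the empirical measure minus the true one. Let $w_n(h)$ be the supremum of $|\mu_n(J)|$ over intervals $J$ of length at most $h$, and put $w_n=w_n(\infty)$. Then, for $x>0$,

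$$P(w_n>x)\le Ce^{-nx^2/2},\qquad \sqrt n\,Ew_n(h_n)\to0\quad\text{if }h_n\to0. \tag{3.2}$$

The first statement follows from the inequality of Dvoretzky, Kiefer and Wolfowitz (1956). The second is the asymptotic equicontinuity of the empirical process (Billingsley, 1968), with uniform integrability supplied by the first. Finally, for independent symmetric signs $\sigma_i$ and constants $b_i$, Hoeffding (1963) gives

$$P\Big(\sum\sigma_ib_i>x\Big)\le\exp\Big(-x^2\big/\big(2\textstyle\sum b_i^2\big)\Big). \tag{3.3}$$

## 4. Asymptotic risk results.

Throughout, $n$ is sufficiently large and $C$ denotes constants free of $n,k,s,t$. In the three lemmas we take $\theta=0$, fix one coordinate, and drop the index $j$. For a fixed $t$, ties have probability zero and are ignored.

**Lemma 1.** *If $t_n\to0$, then $A_1(t_n)$ and $a_n(R_1)$ have bounded absolute moments of order $r$ and converge to $Y_1$ in mean square.*

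*Proof.* Each rank is uniform on $\{1,\dots,n\}$, so these moments are averages of $r$th powers of absolute scores. They are at most $2\int|\phi|^r$, by Jensen's inequality for the scores $E\phi(U_{nk})$, and by comparing sum and integral for the others.

If $k_n/n$ tends to a continuity point $u\in(0,1)$ of $\phi$, then $a_n(k_n)\to\phi(u)$. For the scores $E\phi(U_{nk})$, this holds because the density of $U_{nk_n}$ tends to $0$ uniformly outside each neighbourhood of $u$. The same applies to $a_n^+$ and $\phi^+$. By the Glivenko–Cantelli theorem, $R_1/n\to F(X_1)$ and $R_1^+(t_n)/n\to2F(|X_1|)-1$. So both variables tend to $Y_1$ almost surely, and in mean square since $r>2$. ∎

Define the *sign count* $S_k(t)$ as $n^{-1}$ times the sum of $\operatorname{sgn}(X_i-t)$ over the $k$ observations farthest from $t$, with $S_0=0$. When $t$ increases, an observation to its left recedes by the full amount of the shift, so its rank cannot fall. Hence $S_k$ is nonincreasing, and $D_k(t)=S_k(0)-S_k(t)$ is nonnegative for $t>0$.

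For $s>0$, let $k(s)$ be the number of scores $a_n^+(i)$ exceeding $s$, and let $\pi(s)=P(|Y_1|>s)$. Since $k(s)/n=P(|A_1(0)|>s)$, Lemma 1 and Markov's inequality give

$$k(s)/n\to\pi(s)\ \text{ for almost all }s,\qquad \max\{k(s)/n,\pi(s)\}\le\min(1,Cs^{-r}). \tag{4.1}$$

The proof rests on the representations

$$T_n(t)=\int_0^\infty S_{k(s)}(t)\,ds,\qquad \xi=2\int_0^\infty q\big(\pi(s)/2\big)\,ds. \tag{4.2}$$

The first comes from writing each score $a$ as $\int_0^\infty I(a>s)\,ds$, and it shows that $T_n$ is nonincreasing. The second is the substitution $s=\phi(u)$ in (2.1), the generalized inverse of $\phi$ at $s>0$ being $1-\pi(s)/2$.

**Lemma 2.** *Let $\Omega$ be the modulus of continuity of $q$. For $0\le k\le n$ and real $t$,*

$$E|D_k(t)|\le2K|t|\,(k/n)^\gamma, \tag{4.3}$$

$$\big|D_k(t)-2t\,q(k/2n)\big|\le2|t|\,\Omega(2K|t|+w_n)+2w_n(2|t|)\quad\text{a.s.} \tag{4.4}$$

*Proof.* By reflection we may take $t>0$, and the case $k=0$ is trivial. Symmetry of $F$ gives, for $y\ge0$,

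$$P(X_1>t+y)-P(X_1<t-y)=-\int_{y-t}^{y+t}f. \tag{4.5}$$

For (4.3), let $y$ be the $k$th largest of $|X_2-t|,\dots,|X_n-t|$, with $y=0$ if $k=n$. Then $X_1$ is among the $k$ farthest observations exactly when $|X_1-t|>y$. The conditional probability $V$ of this event, given $y$, therefore has mean $k/n$. For $x\ge y-t$ we have $1-F(x)\le F(t-y)\le V$, so $f(x)\le KV^\gamma$. Since $ES_k(0)=0$, exchangeability, (4.5) and Jensen's inequality give

$$ED_k(t)=E\int_{y-t}^{y+t}f\le2Kt\,EV^\gamma\le2Kt\,(k/n)^\gamma.$$

For (4.4), let $y_t$ be the $(k+1)$th largest of all the $|X_i-t|$, with $y_t=0$ if $k=n$. Then $|y_t-y_0|\le t$. The $k$ farthest observations are those outside $[t-y_t,t+y_t]$, so by (4.5)

$$S_k(t)+\int_{y_t-t}^{y_t+t}f=\mu_n(t+y_t,\infty)-\mu_n(-\infty,t-y_t).$$

Subtract the same identity at $t=0$. Each endpoint moves by at most $2t$, so $D_k(t)$ differs from the integral by at most $2w_n(2t)$.

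Each $x$ in the range of integration is within $2t$ of $y_0$. Also $|2(1-F(y_0))-k/n|\le w_n$, because exactly $k$ observations lie outside $[-y_0,y_0]$. Since $f\le K$, it follows that $|1-F(x)-k/2n|\le2Kt+w_n$. As $f=q(1-F)$, this proves (4.4). ∎

**Lemma 3.** *(a) Uniformly for $x$ in bounded sets, $\sqrt n\,\{T_n(x/\sqrt n)-T_n(0)\}+\xi x\to0$ in probability.*

*(b) There are $\kappa,\kappa',t_0>0$ such that, for all large $n$ and all $0<t\le t_0$,*

$$P\{T_n(t)\ge-\kappa t\}\le Ce^{-\kappa'nt^2}.$$

*(c) $E\hat\theta_n^4=O(n^{-2})$.*

*Proof.* (a) Fix $x$. By (4.2), the mean absolute value of the expression is at most

$$\int_0^\infty E\big|\sqrt n\,D_{k(s)}(x/\sqrt n)-2x\,q(\pi(s)/2)\big|\,ds.$$

The integrand tends to $0$ for almost all $s$, by (4.4), (3.2) and (4.1). By (4.3) and (4.1), it is at most $4K|x|\min(1,Cs^{-r})^\gamma$, which is integrable because $r\gamma>1$. Dominated convergence gives the result for fixed $x$. Monotonicity of $T_n$ makes it uniform.

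(b) By (4.1) and (4.2), there is an $s_0$ with $2\int_0^{s_0}q(k(s)/2n)\,ds\ge\xi/2$ for all large $n$. Since $D_k(t)\ge0$, we may discard the range $s>s_0$ in (4.2). Then (4.4) gives

$$T_n(t)\le T_n(0)-\xi t/2+2s_0t\,\Omega(2Kt+w_n)+2s_0w_n.$$

Put $\kappa=\xi/(8s_0+8)$, and choose $t_0$ with $2s_0\Omega((2K+\kappa)t_0)<\xi/4$. For $t\le t_0$, the inequalities $w_n\le\kappa t$ and $T_n(0)\le\kappa t$ together force $T_n(t)<-\kappa t$.

Now $nT_n(0)$ is distributed as $\sum\sigma_ia_n^+(i)$, and $\sum a_n^+(i)^2\le Cn$ by Lemma 1. So by (3.2) and (3.3), each of the two inequalities fails with probability at most $Ce^{-\kappa'nt^2}$.

(c) The event $\hat\theta_n>t$ implies $T_n(t)\ge0$. By (b) and monotonicity, its probability is at most $C\exp\{-\kappa'n\min(t,t_0)^2\}$ for all $t>0$.

For large $t$, let $N$ be the number of observations above $t$. By the Cauchy–Schwarz inequality,

$$T_n(t)\le-n^{-1}\sum a_n^+(i)+C\sqrt{N/n}.$$

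The average score tends to $E|Y_1|>0$, so $T_n(t)\ge0$ forces $N\ge\beta n$ for a constant $\beta>0$. A union bound over subsets of the sample, with (C), gives a $t_1\ge2$ such that

$$P(\hat\theta_n>t)\le2^n(1-F(t))^{\beta n}\le t^{-b\beta n/2},\qquad t\ge t_1.$$

Since $\hat\theta_n$ is symmetric in law, $E\hat\theta_n^4=8\int_0^\infty t^3P(\hat\theta_n>t)\,dt$. Using the first bound below $t_1$ and the second above it gives $O(n^{-2})$. ∎

**The risk of the R-estimator.** We return to $p$ dimensions and general $\theta$. Let $u_n$ have coordinates $\sqrt n\,T_{nj}(\theta_j)$. In each coordinate, the signs of the $X_{ij}-\theta_j$ are independent of one another and of the absolute values. The differences $A_{ij}(\theta_j)-Y_{ij}$, $1\le i\le n$, are therefore orthogonal. Lemma 1 then gives $u_n=n^{-1/2}\sum Y_i+o_p(1)$, so $u_n\to N_p(0,\nu)$ in law.

By Lemma 3(a), uniformly for bounded $x$,

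$$\sqrt n\,T_{nj}(\theta_j+x/\sqrt n)=u_{nj}-\xi_jx+o_p(1). \tag{4.6}$$

Locating the change of sign gives

$$\sqrt n(\hat\theta_n-\theta)=\xi^{-1}u_n+o_p(1)\to N_p(0,\Gamma)\quad\text{in law}. \tag{4.7}$$

The laws of all the terms in (4.6) and (4.7) are free of $\theta$, so these relations hold even when $\theta$ depends on $n$. By Lemma 3(c), $n\|\hat\theta_n-\theta\|^2$ is uniformly integrable. Hence the risk of $\hat\theta_n$ tends to $\mathrm{Tr}(Q\Gamma)$.

**Fixed alternatives.** The matrix $Q^{1/2}B_nQ^{-1/2}$ is either $0$ or $d_n(Q^{1/2}\hat\Gamma_nQ^{1/2})^{-1}$. It is thus symmetric with roots in $[0,1]$, so $\|B_nx\|\le\|x\|$, as SS also observe. Consequently

$$\|\hat\theta_n^S-\hat\theta_n\|+\|\hat\theta_n^{PT}-\hat\theta_n\|\le\frac{C\,\|\hat\theta_n\|}{1+L_n}, \tag{4.8}$$

where $C$ depends only on $c,\varepsilon,p,\alpha$.

Let $\theta\ne0$ be fixed. By symmetry we may suppose that $\theta_j<0$ for some $j$. Apply Lemma 3(b) to the centred observations with $t=\min(|\theta_j|,t_0)$. By monotonicity, $T_{nj}(0)<-\kappa t$ except with exponentially small probability.

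Since $T_n$ lies in the range of $M_n^*$, the Cauchy–Schwarz inequality gives $L_n\ge nT_{nj}(0)^2/(M_n^*)_{jj}$. The denominator is the average squared score, which is bounded. Hence $E(1+L_n)^{-4}=O(n^{-4})$. Also $E\|\hat\theta_n\|^4=O(1)$ by Lemma 3(c).

By the Cauchy–Schwarz inequality again, the right side of (4.8) has mean square $O(n^{-2})$. With Minkowski's inequality, this proves (i).

**Local alternatives.** Let $\theta=\lambda/\sqrt n$ and $Z_n=\sqrt n\,\hat\theta_n$. By (4.7), $Z_n$ tends in law to $Z\sim N_p(\lambda,\Gamma)$.

In (4.6), the choice $x=-\lambda_j$ gives $\sqrt n\,T_n=\xi Z_n+o_p(1)$. The choices $x=Z_{nj}-\lambda_j\pm\tau$ give $\hat\xi_n\to\xi$ in probability. By Lemma 1, applied to the centred observations with $t_n=-\lambda_j/\sqrt n$, both $M_n$ and $M_n^*$ differ from $n^{-1}\sum Y_iY_i'$ by $o_p(1)$. So both tend to $\nu$. Therefore

$$L_n=Z_n'\Gamma^{-1}Z_n+o_p(1),\qquad B_n=g_pQ^{-1}\Gamma^{-1}+o_p(1).$$

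Put $L=Z'\Gamma^{-1}Z$. Since $P(L=\varepsilon)=0$, the continuous mapping theorem shows that $\sqrt n\,\hat\theta_n^S$ tends in law to

$$Z^S=I(L\ge\varepsilon)\big(Z-cg_pL^{-1}Q^{-1}\Gamma^{-1}Z\big).$$

By (4.8), $\|\sqrt n\,\hat\theta_n^S\|\le C\|Z_n\|$, and this has a bounded fourth moment by Lemma 3(c). Hence

$$\lim_{n\to\infty}\rho_n(\hat\theta^S,\lambda/\sqrt n)=E\|Z^S-\lambda\|^2. \tag{4.9}$$

It remains to bound this normal risk. Choose a matrix $G$ with $G\Gamma G'=I_p$ and $Q=G'\,\mathrm{Diag}(g_1,\dots,g_p)\,G$. Put $W=GZ$ and $\omega=G\lambda$. Then $W\sim N_p(\omega,I_p)$ and $L=W'W$, and (4.9) equals

$$\sum_jg_j\,E\{I(L\ge\varepsilon)\,m_jW_j-\omega_j\}^2,\qquad m_j=1-\frac{cg_p}{g_jL}. \tag{4.10}$$

All expectations below are finite, because $EL^{-1}<\infty$ for $p\ge3$.

Since $\varepsilon\le cg_p/g_1$, every $m_j$ is negative on $\{L<\varepsilon\}$. Removing the indicator from (4.10) therefore changes the $j$th expectation by

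$$E\big[I(L<\varepsilon)\,\{m_j^2W_j^2+2|m_j|\,\omega_jW_j\}\big].$$

This is nonnegative. Indeed, reflecting $W_j$ leaves $L$ unchanged, and of two reflected points the one with $\omega_jW_j>0$ has the larger density.

So we may remove the indicator. Expanding the squares and using $g_p\le g_j$, we find that (4.10) is at most

$$\sum_jg_j-2cg_p\,E\frac{(W-\omega)'W}{L}+c^2g_p\,EL^{-1}.$$

The field $w/(w'w)$ has divergence $(p-2)/(w'w)$, and its flux through a small sphere about $0$ vanishes with the radius. Integration by parts against the normal density thus gives $E\{(W-\omega)'W/L\}=(p-2)EL^{-1}$. The bound becomes

$$\mathrm{Tr}(Q\Gamma)-c\,\{2(p-2)-c\}\,g_p\,EL^{-1}.$$

Finally, $EL^{-1}\ge1/EL=1/(p+\lambda'\Gamma^{-1}\lambda)$ by Jensen's inequality. This proves (3.1) and completes the proof of the theorem. ∎

## 5. Some general remarks.

The argument leading to (4.9) also applies to the preliminary test estimator, whenever its critical value tends in probability to a constant $\ell$. The limiting local risk is then $E\|I(L\ge\ell)Z-\lambda\|^2$. Write $H_m=H_m(\ell)$ for the chi square distribution function with $m$ degrees of freedom and noncentrality $\omega'\omega$. The standard identities

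$$E\{W\,I(L<\ell)\}=H_{p+2}\,\omega,\qquad E\{WW'\,I(L<\ell)\}=H_{p+2}I_p+H_{p+4}\,\omega\omega'$$

(Judge and Bock, 1978) turn this risk into

$$(1-H_{p+2})\,\mathrm{Tr}(Q\Gamma)+(2H_{p+2}-H_{p+4})\,\lambda'Q\lambda,$$

which is formula (4.22) of SS.

The range of $\varepsilon$ in (ii) has to depend on $Q\Gamma$. Fix $c$ and $\varepsilon$, and take $\Gamma=I_p$, $Q=\mathrm{Diag}(g,1,\dots,1)$ and $\lambda=(1,0,\dots,0)'$. As $g\to\infty$, the ratio of (4.10) to $\mathrm{Tr}(Q\Gamma)$ tends to

$$E\{I(L\ge\varepsilon)W_1-1\}^2=1+H_{p+2}(\varepsilon)-H_{p+4}(\varepsilon)>1.$$

So no single $\varepsilon$ works for all $Q$. It is not claimed that $cg_p/g_1$ is the largest permissible value.

No derivative of the scores was used, so scores with jumps are allowed. Also, if $f_j$ has finite Fisher information, the Cauchy–Schwarz inequality gives $f_j\le K(1-F_j)^{1/2}$. Condition (B) then holds for every score function satisfying (A).
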